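# A NEARLY QUADRATIC LOWER BOUND FOR FIXED MULTI-START FASTICA ON COMPARABLE-KURTOSIS MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From a uniformly random start, kurtosis-based FastICA reduces the average inter-channel interference (ICI) by an asymptotic factor of three per update, although almost every run converges cubically. For two equal-kurtosis sources, two well-placed starts remove this limitation. This paper determines, up to a polylogarithmic factor, how many fixed starts are needed for $m$ sources. We assume noiseless mixtures, infinite data, and kurtosis magnitudes within a fixed ratio. For any $R\le c\,m^2/\log^7 m$ starts, we construct an orthogonal mixing matrix for which every run fails to separate a source. Under a uniform prior on the mixing matrix, any preassigned division of $n$ updates among these starts leaves the best run with an average ICI of at least a constant times $3^{-n}$. Independent random starts attain this rate. By contrast, almost every set of $m(m-1)/2+1$ starts gives doubly exponential convergence, uniformly over all mixing matrices.

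## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] is a standard tool for independent component analysis. Its kurtosis-based version is locally cubically convergent, but its average behavior is slower. Douglas observed in [2], and proved for two sources in [3], that the average ICI obeys the "(1/3)rd Rule"

$$E\{ICI_t\}\approx \tfrac13\,E\{ICI_{t-1}\}. \tag{1}$$

Douglas, Yuan, and Oja extended the rule to $m$ sources [4]. The explanation given in [3] is that the user cannot be sure of starting away from a saddle point.

A natural remedy is to use several starts and keep the best run. Repeated random initialization is used in [5] and analyzed for the tensor power method in [6]. Tests that detect saddle points after a run are discussed in [7, 8]. Starts can also be *coordinated*. For two equal-kurtosis sources, one of two starts placed $\pi/4$ apart always lies within $\pi/8$ of a separating solution. For Newton's method, Hubbard, Schleicher, and Sutherland constructed starting sets that work for all suitably normalized polynomials of a given degree [9]. These facts suggest a question:

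*How many coordinated starts does FastICA need to escape the (1/3)rd Rule?*

We know of no earlier lower bound for this problem. We prove the following results for $R$ starts chosen independently of the mixing matrix.

1. Independent uniform starts give a best-run average ICI of $O(3^{-n})$, where $n$ is the total number of updates and its division among the runs is fixed in advance.
2. Almost every fixed set of $m(m-1)/2+1$ starts gives doubly exponential convergence for every mixing matrix.
3. If the kurtosis magnitudes lie within a fixed ratio and $R\le c\,m^2/\log^7m$, then *no* set of starts improves on the rate $3^{-n}$ under a uniform prior. Moreover, a single mixing matrix defeats all $R$ starts.

The third result is the main one. For equal kurtoses it has a geometric form: given any $c\,m^2/\log^7m$ lines through the origin of $\mathbb R^m$, a centered cube can be rotated so that every line meets a face of codimension two.

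We now describe the model. The prewhitened data are $x=As$, where $A=[a_1\cdots a_m]\in O(m)$ and $m\ge2$. The sources are independent, with zero means, unit variances, and nonzero kurtoses $\kappa_i$. With exact expectations, FastICA maps a unit vector $w$ to $\tilde w/\|\tilde w\|$, where

$$\tilde w=E\{(w^Tx)^3x\}-3w=\sum_{i=1}^m\kappa_i(a_i^Tw)^3a_i. \tag{2}$$

Let $c_{i,t}$ be the inner product of $a_i$ with the $t$th iterate from $w$. As in [3], the performance measure is

$$ICI_t(A,w)=\frac{\sum_i c_{i,t}^2-\max_i c_{i,t}^2}{\max_i c_{i,t}^2}. \tag{3}$$

Norms are Euclidean or operator norms, and logarithms are natural.

## 2. STUDYING THE PERFORMANCE OF MULTIPLE STARTS

Let $\Gamma$ be an upper bound on $\max_i|\kappa_i|/\min_i|\kappa_i|$, and set

$$\lambda_i=\Big(|\kappa_i|\big/\min_j|\kappa_j|\Big)^{1/2}\in[1,\sqrt\Gamma].$$

Call $\lambda_i|a_i^Tw|$ the *score* of source $i$ at $w$. Let $\rho(A,w)\in[0,1]$ be the second-largest score divided by the largest.

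By (2), an update cubes all scores, up to a common factor. Each squared coefficient lies between $1/\Gamma$ and $1$ times its squared score. Therefore

$$\Gamma^{-1}\rho(A,w)^{2\cdot3^t}\le ICI_t(A,w)\le m\Gamma\,\rho(A,w)^{2\cdot 3^t}. \tag{4}$$

Given unit starts $w_1,\dots,w_R$ and preassigned iteration counts $t_1,\dots,t_R$, define

$$ICI^*=\min_r ICI_{t_r}(A,w_r),\qquad n=t_1+\dots+t_R. \tag{5}$$

A lower bound on $ICI^*$ applies to every rule for selecting one of the outputs.

Call the starts *universal* for the given kurtoses if, for every $A\in O(m)$, some run has $ICI_t\to0$. By (4), this means that $\min_r\rho(A,w_r)<1$ for all $A$. Continuity and compactness then give a $\delta>0$ such that

$$\min_r ICI_t(A,w_r)\le m\Gamma(1-\delta)^{2\cdot3^t}\quad\text{for all }A\text{ and }t. \tag{6}$$

## 3. THE INTER-CHANNEL INTERFERENCE FOR RANDOM AND GENERIC STARTS

We first establish what multiple starts can achieve.

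**Theorem 1:** *For every $A$, independent uniformly distributed starts satisfy*

$$E\{ICI^*\}\le \Gamma\, m^{2R+1}R!\;3^{-n}. \tag{7}$$

*Proof:* The ratio of two coordinates of a uniform unit vector is Cauchy. The logarithm of a ratio of two scores therefore has a density that is a translate of $1/(\pi\cosh y)$. A union bound over pairs gives

$$P\{\rho\ge e^{-y}\}\le m^2y/\pi,\qquad y\ge0. \tag{8}$$

By (4), $P\{ICI_t>u\}\le m^23^{-t}\log(m\Gamma/u)$ for $0<u<m\Gamma$. Multiplying these bounds over the runs and integrating in $u$ gives (7). ∎

**Theorem 2:** *(a) For given kurtoses and $R\ge m(m-1)/2+1$, almost every set of $R$ starts is universal.*

*(b) For $R\ge m(m+1)/2$, almost every set is universal for all nonzero kurtoses simultaneously.*

*(c) There is an absolute constant $C$ such that, for given kurtoses, $R\ge Cm^2\log(m\Gamma)$ independent uniform starts satisfy (6) with $\delta=1/(4m^2)$, with probability at least $1/2$.*

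*Proof:* Drop the normalization of the starts. If they are not universal, then for some $A$ each $A^Tw_r$ lies in one of the finitely many hyperplanes $\lambda_ic_i=\pm\lambda_jc_j$, $i\ne j$. Such configurations lie in finitely many smooth images of manifolds of dimension $m(m-1)/2+R(m-1)$. Under (a), this dimension is less than $Rm$, so the configurations form a null set. Varying the ratios of the $\lambda_i$ adds $m-1$ parameters, which proves (b).

For (c), (8) shows that at a fixed $A$ each start has $\rho\le1-1/(2m^2)$ with probability at least $1/2$. The largest score is at least $m^{-1/2}$, so $\rho$ is $2\sqrt{m\Gamma}$-Lipschitz in $A$. Take a net of $O(m)$ with radius $\epsilon=1/(8m^2\sqrt{m\Gamma})$ and at most $(3/\epsilon)^{m^2}$ points. A union bound gives a failure probability of at most $(3/\epsilon)^{m^2}2^{-R}$. ∎

*Implications:* Quadratically many starts suffice. The dimension count does not show that they are necessary. The tie equations need not have real solutions, and a tie matters only when it involves the two *largest* scores.

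## 4. A BALANCED FAMILY OF DOMINANT DIRECTIONS

Two sources are tied on a whole group of starts if the difference of their weighted columns is orthogonal to that group. One pair can thus handle on the order of $m$ starts. In this section we choose directions for the pairs so that the remaining sources can be dominated and no pair competes for too many starts.

The starts may cluster on many scales. The first lemma deals with this. It is a truncated form of the radial isotropy theorem of Barthe and Forster [10, 11], and its proof adapts the usual variational argument.

**Lemma 1:** *For nonzero $w_1,\dots,w_R\in\mathbb R^m$ and an integer $1\le d<m$, there is a symmetric matrix $T$ with $0\preceq T\preceq I$ and $\operatorname{rank}(I-T)\le d$ such that*

$$\sum_{r:\,Tw_r\ne0}\frac{(z^TTw_r)^2}{\|Tw_r\|^2}\le\frac Rd\,\|z\|^2\quad\text{for all }z. \tag{9}$$

*Proof:* Put $\alpha=R/d$, and let $\#V$ be the number of indices $r$ with $w_r$ in the subspace $V$. Among the maximizers of $\#V-\alpha\dim V$, choose $V_0$ of largest dimension. Then $\dim V_0\le\#V_0/\alpha\le d$.

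Let $x_r$ be the projections onto $V_0^\perp$ of the vectors outside $V_0$. By the choice of $V_0$, every nonzero subspace $V\subseteq V_0^\perp$ contains fewer than $\alpha\dim V$ of the $x_r$. On $V_0^\perp$, minimize

$$\Phi(M)=\sum_r\log(x_r^TMx_r)-\alpha\log\det M,\qquad 0\prec M\preceq I.$$

To see that a minimizer exists, consider a sequence of matrices with eigenvalues $\mu_1\le\dots\le\mu_h$ and $\mu_1\to0$. Pass to a subsequence whose orthonormal eigenvectors converge. Let $V_i$ be the span of the first $i$ limiting eigenvectors, and suppose it contains $n_i$ of the $x_r$. If $V_i$ is the first of these spaces to contain $x_r$, then $x_r^TMx_r/\mu_i$ is eventually bounded away from zero. With $\mu_{h+1}=1$, summation by parts gives

$$\Phi(M)\ge\sum_{i=1}^h(\alpha i-n_i)\log\frac{\mu_{i+1}}{\mu_i}-O(1)\longrightarrow\infty,$$

because every $\alpha i-n_i$ is positive. Hence a minimizer $M$ exists.

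Set $T=M^{1/2}$ on $V_0^\perp$ and $T=0$ on $V_0$. For a unit vector $z\in V_0^\perp$, the matrix $M^{1/2}(I-\epsilon zz^T)M^{1/2}$ is admissible for small $\epsilon\ge0$. Differentiating $\Phi$ at $\epsilon=0$ gives (9).

If $z$ is an eigenvector of $M$ with eigenvalue below one, both signs of $\epsilon$ are admissible, so (9) is an equality. Summing these equalities shows that there are at most $(R-\#V_0)/\alpha$ such eigenvalues, counted with multiplicity. Thus $\operatorname{rank}(I-T)\le R/\alpha=d$. ∎

From now on, put

$$\ell=\log m,\qquad \tau=4\sqrt{\ell/m},\qquad \eta=3\sqrt\Gamma\,\tau. \tag{10}$$

**Lemma 2:** *For every $\Gamma\ge1$ there is $c>0$ such that the following holds for all sufficiently large $m$. Given nonzero $w_1,\dots,w_R$ with $R\le c\,m^2/\ell^7$, there are a subspace $H$ and a matrix $B=[b_1\cdots b_k]$ with*

$$\dim H\le m/16,\qquad k\le m/16,\qquad \|B\|\le1/2,$$

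*which have the two properties below. Here $\Pi$ is the projection onto $H^\perp$, and $N_r=\max_j|b_j^Tw_r|$.*

*(a) $N_r\ge\eta\|w_r\|$ for every $r$.*

*(b) For every $j$, the following set has at most $m/16$ elements:*

$$G_j=\{r:\ \Pi w_r\ne0,\ \ |b_j^Tw_r|\ge N_r-\eta\|\Pi w_r\|\}.$$

*Proof:* We draw the $b_j$ from a Gaussian mixture whose weights are chosen by a fixed-point argument. Set

$$\beta=\eta\ell,\qquad k=\lfloor(16\beta)^{-2}\rfloor,\qquad d=\Big\lfloor\frac{k}{200\ell}\Big\rfloor,\qquad q=\frac{4\ell}k .$$

For fixed $\Gamma$, $k$ has order $m/\ell^3$ and $d$ has order $m/\ell^4$. For large $m$ and small $c$, we have

$$\ell\ge8,\qquad 1\le d\le k\le m/16,\qquad R\le kd,\qquad \frac1m\le q\le\frac1{50d}.$$

Below, $C$ denotes absolute constants.

Take $T$ from Lemma 1. Let $H$ be a $d$-dimensional subspace containing the range of $I-T$, with orthonormal basis $e_1,\dots,e_d$. Put $y_r=Tw_r$. Since $\Pi T=\Pi$, we have $\|\Pi w_r\|\le\|y_r\|$.

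Let $\mathcal I=\{r:y_r\ne0\}$. Both conclusions are invariant under rescaling of $w_r$, so assume that $\|y_r\|=1$ for $r\in\mathcal I$.

*Step 1: The mixture.* A *type* is a pair $\omega=(i,S)$ with $1\le i\le d$, $S\subseteq\{1,\dots,R\}$, and $|S|\le k$. For a probability vector $p$ on the types, let $\bar p_i$ be the marginal probability of $i$. Define

$$h_i=\frac{\beta e_i}{\sqrt{\bar p_i+1/d}},\qquad M_r=\max_i|h_i^Tw_r|.$$

Since $\sum_i(\bar p_i+1/d)=2$,

$$M_r\ge\beta\|(I-\Pi)w_r\|/\sqrt2. \tag{11}$$

Draw $(i,S)$ from $p$ and, independently, a standard Gaussian vector $g$. With $P_S$ the projection onto $\operatorname{span}\{y_r:r\in S\}$, set

$$b=h_i+\beta TP_Sg,\qquad X_r=b^Tw_r=h_i^Tw_r+\beta g^TP_Sy_r. \tag{12}$$

For $r\in\mathcal I$, let $\theta_r$ be the smallest $\theta\ge M_r+\beta$ with $P\{|X_r|\ge\theta\}\le q$. For $r\notin\mathcal I$, put $\theta_r=M_r$.

These thresholds are continuous in $p$. Indeed, for $u\ge\beta$, types of zero variance contribute nothing to $P\{|X_r|\ge M_r+u\}$. This probability is therefore jointly continuous in $(p,u)$. It also decreases strictly in $u$ wherever it is positive, and it tends to zero.

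*Step 2: The average load.* Define the *load* of a type by

$$L_\omega=\beta^2+\sum_{r\in\mathcal I}E\big\{(|X_r|-\theta_r+2\eta)_+^2\ \big|\ \omega\big\}.$$

It is positive and continuous in $p$. We claim that, for every $p$,

$$\bar L:=\sum_\omega p_\omega L_\omega\le C\beta^2(1+Rq). \tag{13}$$

Let $Z$ be standard normal, with density $\phi$ and upper tail $Q$. The Mills-ratio bounds $xQ(x)\le\phi(x)\le(1+x)Q(x)$ hold for $x\ge0$. The first gives

$$E\{(Z-x)_+^2\}=(1+x^2)Q(x)-x\phi(x)\le Q(x).$$

Given $\omega$, write $X_r=\mu+\beta\sigma Z$, where $0\le\sigma\le1$ and $|\mu|\le\theta_r-\beta$. If $\sigma=0$, the $r$th term of $L_\omega$ vanishes. Otherwise, put

$$z=\frac{\theta_r-|\mu|}{\beta\sigma}\ge1,\qquad z'=(1-2/\ell)z.$$

Since $2\eta\le(2/\ell)(\theta_r-|\mu|)$, the $r$th term is at most $2\beta^2Q(z')$.

If $z^2\le4\ell$, the second Mills-ratio bound gives

$$\log\frac{Q(z')}{Q(z)}\le\frac{2z(1+z)}\ell\le16.$$

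If $z^2>4\ell$, then $Q(z')\le e^{-z'^2/2}\le1/m$. In both cases,

$$Q(z')\le e^{16}Q(z)+1/m\le e^{16}P\{|X_r|\ge\theta_r\mid\omega\}+q.$$

Averaging over $\omega$ and summing over $r$ proves (13).

*Step 3: Balancing the loads.* Say that $(i,S)$ *serves* $r$ if $r\in S$ and $|h_i^Tw_r|=M_r$. Let $\mathcal N(p)$ be the convex set of probability vectors that, for every $r$, give mass at least $1/(2d)$ to the types serving $r$.

This set is nonempty. To see this, assign each $r$ to a maximizing $i$, and divide each resulting class into as few blocks of size at most $k$ as possible. There are at most $d+R/k\le2d$ blocks, and the uniform distribution on the corresponding types belongs to $\mathcal N(p)$. The graph of $\mathcal N$ is closed, because a type that does not serve $r$ at $p$ does not serve it at nearby points.

Kakutani's theorem [12] states that a correspondence from a simplex to itself, with closed graph and nonempty convex values, has a fixed point. It provides $p$ and $\nu\in\mathcal N(p)$ such that

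$$p_\omega=\tfrac12\nu_\omega+\tfrac12\,p_\omega L_\omega/\bar L\quad\text{for all }\omega.$$

Fix this $p$. Dropping the first term on the right shows that

$$L_\omega\le2\bar L\quad\text{whenever }p_\omega>0. \tag{14}$$

Dropping the second shows that the types serving $r$ have probability at least $1/(4d)$. For $r\in\mathcal I$, those types have $|\mu|=M_r$ and $\sigma=1$. Hence

$$P\{|X_r|\ge M_r+\beta\}\ge Q(1)/(4d)>q,$$

and so $P\{|X_r|\ge\theta_r\}=q$. For $r\notin\mathcal I$, a serving type gives $|X_r|=\theta_r$. Consequently,

$$P\{|X_r|\ge\theta_r\}\ge q\quad\text{for every }r. \tag{15}$$

*Step 4: Sampling.* Draw $b_1,\dots,b_k$ independently from (12), with types $\omega_j=(i_j,S_j)$ and Gaussian vectors $g_j$. We use Gaussian concentration [13]: a $\Lambda$-Lipschitz function of $g$ exceeds its mean by more than $\Lambda u$ with probability at most $e^{-u^2/2}$.

By (15), $N_r\ge\theta_r$ for all $r$, except with probability $Re^{-kq}\le m^{-2}$. On this event, (11) gives

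$$N_r\ge M_r+\beta\|y_r\|\ge\beta\|w_r\|/\sqrt2\ge\eta\|w_r\|,$$

which is (a).

For (b), let

$$f_j=\Big(\sum_{r\in\mathcal I}(|b_j^Tw_r|-\theta_r+2\eta)_+^2\Big)^{1/2}.$$

Given $\omega_j$, its mean is at most $\sqrt{2\bar L}$ by (14). By (9), it is $\beta\sqrt{R/d}$-Lipschitz in $g_j$. Thus, except with probability $km^{-2}$,

$$f_j\le\sqrt{2\bar L}+2\beta\sqrt{R\ell/d}\quad\text{for all }j.$$

When $N_r\ge\theta_r$ for all $r$, each $r\in G_j$ contributes at least $\eta^2$ to $f_j^2$. Using (13), we obtain

$$|G_j|\le C\ell^2(1+R\ell/d)\le m/16$$

for small $c$ and large $m$.

It remains to bound $\|B\|$. By Chernoff's inequality, each $i$ occurs at most $2k(\bar p_i+1/d)$ times, except with total probability $de^{-k/(3d)}$. In that case $\|[h_{i_1}\cdots h_{i_k}]\|\le\beta\sqrt{2k}$.

Let $\Xi=[P_{S_1}g_1\cdots P_{S_k}g_k]$. Given the types and a unit vector $x$, the vector $\Xi x$ is centered Gaussian. Its covariance has norm at most $1$ and trace at most $k$, so $P\{\|\Xi x\|>3\sqrt k\}\le e^{-2k}$. A $1/2$-net with at most $5^k$ points gives $\|\Xi\|\le6\sqrt k$, except with probability $(5/e^2)^k$. Therefore $\|B\|\le8\beta\sqrt k\le1/2$.

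All the exceptional probabilities tend to zero as $m\to\infty$, so a suitable sample exists. ∎

## 5. THE INTER-CHANNEL INTERFERENCE FOR ARBITRARY STARTS

We now turn the directions of Lemma 2 into mixing matrices.

**Theorem 3:** *For every $\Gamma\ge1$ there is $c>0$ with the following property. Suppose that $\max_i|\kappa_i|\le\Gamma\min_i|\kappa_i|$, and let $w_1,\dots,w_R$ be any unit vectors with $1\le R\le c\,m^2/\log^7m$.*

*(a) There is $A\in O(m)$ such that $ICI_t(A,w_r)\ge1/\Gamma$ for all $r$ and $t$.*

*(b) Let $A$ be Haar distributed. There is $K>0$, depending on the starts and kurtoses but not on the preassigned iteration counts, such that*

$$E\{ICI^*\}\ge K\,3^{-(t_1+\dots+t_R)}. \tag{16}$$

*Proof:* By decreasing $c$, we may assume that $m$ is large. We show that there is $K_0>0$ such that, for all $\delta_1,\dots,\delta_R\in(0,1]$,

$$P\{\rho(A,w_r)\ge1-\delta_r\text{ for all }r\}\ge K_0\prod_r\delta_r. \tag{17}$$

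Take $H$, $B$, and the $G_j$ from Lemma 2. We use two standard facts.

- If $\xi$ is uniform on the unit sphere of a subspace $\mathcal E$ of dimension at least $m/2$, the spherical cap bound gives
$$P\{|\xi^Tw|>\tau\|P_{\mathcal E}w\|\}\le2e^{-\tau^2m/4}=2m^{-4}. \tag{18}$$
- For centered jointly Gaussian variables, Šidák's inequality [14] gives $P\{|Z_i|\le x_i\text{ for all }i\}\ge\prod_iP\{|Z_i|\le x_i\}$. Each factor is at least $x_i/2$ if $x_i\le1$ and $Z_i$ has variance at most one.

*Step 1: Pairing the sources.* For $j\le k$, choose $\varphi_j\in(0,\pi/2)$ so that

$$\gamma_j:=\lambda_{2j-1}\cos\varphi_j=\lambda_{2j}\sin\varphi_j\in[1/\sqrt2,\sqrt\Gamma].$$

Define $v_j$ and $u_j$ by

$$a_{2j-1}=v_j\cos\varphi_j+u_j\sin\varphi_j,\qquad a_{2j}=v_j\sin\varphi_j-u_j\cos\varphi_j.$$

The basis $v_1,\dots,v_k,u_1,\dots,u_k,a_{2k+1},\dots,a_m$ is again Haar distributed. We reveal it in this order.

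Put $n_{jr}=\gamma_j|v_j^Tw_r|$ and $n_r=\max_jn_{jr}$. Both scores of pair $j$ at $w_r$ lie in the interval

$$\big[\,n_{jr}-\sqrt\Gamma\,|u_j^Tw_r|,\ \ n_{jr}+\sqrt\Gamma\,|u_j^Tw_r|\,\big]. \tag{19}$$

*Step 2: The vectors $v_j$.* We first exhibit one suitable frame, using the standard dilation of a contraction. Let $D=[b_1/\gamma_1\cdots b_k/\gamma_k]$, so that $\|D\|<1$. Let $Y$ be a uniform orthonormal $k$-frame in $(H+\operatorname{range}B)^\perp$. Then

$$[v_1\cdots v_k]=D+Y(I-D^TD)^{1/2}$$

has orthonormal columns. Each column of the second term has length at most one and a uniform direction in that subspace. By (18), some choice of $Y$ satisfies

$$|(\gamma_jv_j-b_j)^Tw_r|\le\sqrt\Gamma\,\tau\|\Pi w_r\|\quad\text{for all }j,r.$$

Since $\eta=3\sqrt\Gamma\tau$, Lemma 2 gives $n_r>\sqrt\Gamma\tau$ for every $r$. The definition of $G_j$ gives

$$n_{jr}<n_r-\sqrt\Gamma\,\tau\|\Pi w_r\|\quad\text{if }r\notin G_j\text{ and }\Pi w_r\ne0. \tag{20}$$

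These strict inequalities hold on an open set of frames. For almost every frame, each $n_r$ is attained at a unique index. Hence there are a nonempty open set $\mathcal U$ of frames, a number $\epsilon\in(0,1)$, and indices $j(r)$ such that, throughout $\mathcal U$, (20) holds, $n_r=n_{j(r),r}>\sqrt\Gamma\tau$, and

$$n_r-n_{jr}\ge\begin{cases}\sqrt\Gamma\,\epsilon,& r\in G_j,\\[2pt] \sqrt\Gamma\,(\epsilon+\tau\|\Pi w_r\|),& r\notin G_j,\end{cases}\qquad\text{for }j\ne j(r). \tag{21}$$

None of these objects depends on the $\delta_r$.

Let $F_j=H+\operatorname{span}\{w_r:r\in G_j\}$, so that $\dim F_j\le m/8$. By (20), either $r\in G_{j(r)}$ or $w_r\in H$. Thus $w_r\in F_{j(r)}$ for every $r$.

*Step 3: The vectors $u_j$.* Condition on a frame in $\mathcal U$ and on $u_1,\dots,u_{j-1}$. Then $u_j=g/\|g\|$, where $g$ is standard Gaussian in the orthogonal complement $\mathcal E$ of the revealed vectors. Write $g=g'+g''$, where $g''$ is the projection onto $\mathcal E\cap F_j^\perp$. This subspace lies in $H^\perp$ and has dimension at least $3m/4$. The two components are independent.

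By (18), with probability at least $1/2$ we have

$$\|g''\|\ge1,\qquad |w_r^Tg''|\le\tau\|g''\|\,\|\Pi w_r\|\quad\text{for all }r.$$

For $g'$, require that $|w_r^Tg'|\le\tau\delta_r/2$ whenever $j(r)=j$, and that each of its $m$ coordinates be at most $\epsilon/\sqrt m$ in magnitude. By Šidák's inequality, this has probability at least

$$\Big(\frac{\epsilon}{2\sqrt m}\Big)^m\prod_{r:\,j(r)=j}\frac{\tau\delta_r}4 .$$

On both events, $\|g'\|\le\epsilon$ and $\|g\|\ge\|g''\|\ge1$. Since $g''\perp F_j$, we obtain

$$|u_j^Tw_r|\le\begin{cases}\tau\delta_r/2,& j(r)=j,\\ \epsilon,& r\in G_j,\\ \epsilon+\tau\|\Pi w_r\|,&\text{all }r.\end{cases} \tag{22}$$

*Step 4: The remaining sources.* Given all the $v_j$ and $u_j$, (18) shows that, with probability at least $1/2$, $|a_i^Tw_r|\le\tau$ for all $i>2k$ and all $r$.

Suppose that all the preceding events occur, and fix $r$.

- The unpaired sources have scores at most $\sqrt\Gamma\tau<n_r$.
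- By (19), (21), and (22), all pairs other than $j(r)$ have scores at most $n_r$.
- Both scores of pair $j(r)$ lie between $n_r(1-\delta_r/2)$ and $n_r(1+\delta_r/2)$.

It follows that

$$\rho(A,w_r)\ge\frac{1-\delta_r/2}{1+\delta_r/2}\ge1-\delta_r.$$

Multiplying the conditional probabilities proves (17), with

$$K_0=P(\mathcal U)\,2^{-k-1}\Big(\frac\epsilon{2\sqrt m}\Big)^{mk}\Big(\frac\tau4\Big)^R.$$

Letting all $\delta_r\to0$ and using the compactness of $O(m)$ gives a matrix with $\rho(A,w_r)=1$ for every $r$. Part (a) follows from (4).

For (b), take $\delta_r=3^{-t_r}/4$. Bernoulli's inequality gives $(1-\delta_r)^{2\cdot3^{t_r}}\ge1/2$, so $ICI^*\ge1/(2\Gamma)$ on the event in (17). This proves (16) with $K=4^{-R}K_0/(2\Gamma)$. ∎

**Corollary 3.1:** *For kurtosis ratio at most $\Gamma$, the smallest size $R^*$ of a universal set satisfies*

$$c(\Gamma)\,\frac{m^2}{\log^7m}<R^*\le\frac{m(m-1)}2+1. \tag{23}$$

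*For $R$ in the range of Theorem 3, Haar-distributed $A$, and almost every fixed set of $R$ starts,*

$$\lim_{t\to\infty}\Big(E\{\min_r ICI_t(A,w_r)\}\Big)^{1/t}=\Big(\frac13\Big)^R. \tag{24}$$

*Proof:* Theorems 2(a) and 3(a) give (23). Let $J_t$ be the expectation over $A$ in (24). By Theorem 1, $\sum_{t\ge1}t^{-2}3^{Rt}J_t$ has finite mean over independent uniform starts. Hence $J_t=O(t^23^{-Rt})$ for almost every fixed set. Combining this with (16) gives (24). ∎

*Implications:* For $R=1$, a Haar prior on $A$ is equivalent to the uniform start used in [3]. Theorem 3 shows that the factor of three per update remains optimal for nearly $m^2$ starts, however they are arranged. In this range, coordination can improve the constant but not the exponent attained by independent sampling. For equal kurtoses, part (a) says that every output has at least as much interference power as signal power at every iteration.

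## 6. EXAMPLES

Two examples show the role of the hypotheses.

*The count in Theorem 2(a) is exact.* Take $R=m(m-1)/2$ starts $w_{ij}\propto e_i/\lambda_i+e_j/\lambda_j$, $i<j$, where the $e_i$ are now the coordinate vectors. At $A=I$, sources $i$ and $j$ are tied at $w_{ij}$, and all other scores vanish.

Write $A^T=\exp X$ with $X$ skew-symmetric. At $X=0$, the differential of $(\lambda_ia_i-\lambda_ja_j)^Tw_{ij}$ is a positive multiple of $X_{ij}$. The Jacobian of the tie equations is therefore nonsingular. By the implicit function theorem, every nearby set of starts has all these ties at some $A$ near $I$, and the tied scores remain the largest. Thus an open family of sets of this size is not universal.

*Theorem 3 needs a restriction on the kurtoses.* Suppose that $|\kappa_1|>m|\kappa_i|$ for all $i>1$. Every orthonormal basis contains a vector $w$ with $|a_1^Tw|\ge m^{-1/2}$, at which source 1 has the strictly largest score. In this case, $m$ starts are universal.

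## 7. CONCLUSIONS

For noiseless, infinite-data, kurtosis-based FastICA with comparable kurtoses, the number of fixed starts needed to guarantee the extraction of a source is $m^{2-o(1)}$. Under a uniform prior, the same order is needed to improve on a factor of three per preassigned update. The lower bound is asymptotic, and its constant is too small to be informative at moderate $m$. We have not determined whether the logarithmic factor in (23) can be removed. The results do not cover schemes that choose starts or iteration counts from the data, or that combine the outputs of different runs.
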